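# The Limits of Coarsening in Online Stochastic Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening groups similar offline nodes into capacitated clusters. Zilberstein et al. (2026) showed that, under known i.i.d. arrivals, the best single clustering has competitive ratio $1-\tilde O(\min_b\{b^{-1/2}+\delta(b)\})$, where $\delta(b)$ is the relative weight error of clusters of size $b$. We determine how far this guarantee can be improved. For every error profile $\delta$, in the model without edge failures, we find the optimal worst-case loss against the omniscient benchmark up to absolute constants. With $b$ and $B$ ranging over powers of two, it is

$$\sum_b\frac{\delta(b)}{\sqrt b}\qquad\text{and}\qquad \min_B\Big\{\frac1B+B\Big(\sum_{b\ge B}\frac{\delta(b)^2}{b^2}\Big)^{1/2}\Big\}$$

for known i.i.d. arrivals and for known, independent, time-varying arrivals, respectively. The lower bounds hold for all online algorithms. The first rate is attained in polynomial time, and the second with no restriction on running time. When $\delta(b)=(b/n)^{1/d}$ with $d>2$, the single-clustering loss $n^{-1/(d+2)}$ improves to $\Theta(n^{-1/d})$ and $\Theta(n^{-1/(d+1)})$, respectively.

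## 1 Introduction

In online stochastic matching, arrivals drawn from a known distribution must be assigned irrevocably to offline nodes. With arbitrary edge weights, no algorithm has a competitive ratio above $0.703$ (Huang et al., 2022). Applications often have more structure. On a transplant waitlist, for example, many patients would benefit about equally from any given donor.

Zilberstein et al. (2026) exploit this through *coarsening*. They partition the offline nodes into clusters of size $b$ and treat each cluster as one node of capacity $b$. Fluctuations in demand then cost roughly $b^{-1/2}$, and differences within a cluster cost $\delta(b)$. Their algorithm computes a clustering for every candidate size and keeps the best one.

This leaves two questions. The first is whether the discarded clusterings have any value: given the entire function $\delta$, what is the best possible competitive ratio? The second is how much of that value survives when arrival rates change over time, a direction their paper proposes for future work.

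### 1.1 Our contributions

We answer both questions up to absolute constants for every profile $\delta$, assuming known independent arrivals and no edge failures. The *loss* is one minus the competitive ratio.

For i.i.d. arrivals, the two sources of error multiply rather than add: the optimal loss is the sum of $\delta(b)/\sqrt b$ over dyadic sizes (Theorem 3). The lower bound is one instance on which every online algorithm pays at all scales simultaneously. Static routing to a single clustering, with uniform selection within clusters, cannot obtain this improvement (Proposition 4).

Our main result concerns time-varying arrivals, where the optimal loss is governed by the sum of squares of $\delta(b)/b$ (Theorem 5). The lower bound needs only i.i.d. arrivals whose weights are scaled by a known factor in each round. The matching upper bound allows an arbitrary known distribution in each round.

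The table evaluates the bounds for $\delta(b)=\min\{1,(b/n)^{1/d}\}$, $b\ge2$. Up to constants, this profile arises when $n$ patients form a grid in $[0,1]^d$ and log-weights are Lipschitz in their features. Entries are worst cases over all instances with the profile, with constants depending on $d$.

| Order of the loss | $d=1$ | $d=2$ | $d>2$ |
|---|---|---|---|
| Single clustering, i.i.d. (up to logarithms) | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/(d+2)}$ |
| Optimal, time-varying | $n^{-1/2}\log^{1/4}n$ | $n^{-1/3}$ | $n^{-1/(d+1)}$ |
| Optimal, i.i.d. | $n^{-1/2}$ | $n^{-1/2}\log n$ | $n^{-1/d}$ |

## 2 Related work

**Capacitated matching.** Zilberstein et al. (2026) build on the $b$-matching algorithm of Brubach et al. (2016). For time-varying arrivals, Alaei et al. (2012) obtain loss $O(b^{-1/2})$ with $b$ identical copies of each node. Combined with coarsening, these results give bounds of the form $b^{-1/2}+\delta(b)$.

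**Spatial matching.** The closest techniques come from minimizing total distance in a metric space. Our i.i.d. algorithm adapts the Fair-Bias rule of Gupta et al. (2019), recently shown to be $O(1)$-competitive in every metric (Fakcharoenphol et al., 2026). The rates in the last row of the table are known as additive upper bounds in Euclidean space (Chen et al., 2026; Yang and Yu, 2024). Li et al. (2026) treat smooth, non-identical Euclidean distributions. Kanoria (2021, 2026) studies how to keep spare supply spread out when supply is replenished, and our rounding borrows the rule of descending to the best-supplied child from the earlier paper.

Our problem differs in two respects. First, a lower bound must show that the *gap* between online and offline values is large, which bounds on matching distance do not show. Second, a few late arrivals may carry most of the weight, so controlling total distance is insufficient.

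**Borrowed ideas.** The rare flexible arrivals in our i.i.d. lower bound play the role of the rare middle type in Arlotto and Gurvich (2019). The time-varying lower bound uses a stopping argument in the manner of Burkholder's (1966) weak-type square-function inequality. Lemma 2 is a variant of Christ's (1990) dyadic cubes.

## 3 Optimal coarsening-based online matching

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constants. All proofs are in Appendix A.

### 3.1 Error profiles and the linear program

An instance has finite sets $U$ of offline nodes and $V$ of types, with weights $w_{u,v}\ge0$. In round $t=1,\dots,T$, a type $v_t$ is drawn independently from a known distribution. The arrival is matched to a free offline node or discarded. All matches succeed, as in the simulations of Zilberstein et al. We write $\mathrm{OPT}$ for the maximum weight of a matching in hindsight.

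A *profile* is a sequence $0=\delta_0\le\dots\le\delta_K<1$, extended by $\delta_k=1$ for $k>K$. Here $\delta_k$ stands for $\delta(2^k)$. We impose the bounded cluster variance assumption of Zilberstein et al. at each dyadic size.

**Assumption 1.** For each $k\le K$, there is a partition of $U$ into clusters of at least $2^k$ nodes such that, for every cluster $C$ and type $v$, some $\bar w_{C,v}$ satisfies
$$(1-\delta_k)\bar w_{C,v}\le w_{u,v}\le(1+\delta_k)\bar w_{C,v}\qquad\text{for all }u\in C.$$

Let $\mathsf{Loss}_{\rm ind}(\delta)$ be the supremum of $1-\max_{\mathsf{ALG}}\mathbb E[\mathsf{ALG}]/\mathbb E[\mathrm{OPT}]$ over instances satisfying Assumption 1. The maximum is over all randomized online algorithms. Define $\mathsf{Loss}_{\rm iid}(\delta)$ likewise for i.i.d. instances. Our bounds involve

$$P=\min_{0\le k\le K}\{2^{-k/2}+\delta_k\},\qquad S=\sum_{k\ge0}\delta_k2^{-k/2},\qquad Q=\min_{0\le j\le K}\Big\{2^{-j}+\Big(\sum_{i\ge0}4^{-i}\delta_{j+i}^2\Big)^{1/2}\Big\}.$$

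The loss guaranteed by Zilberstein et al. is $P$, up to a logarithmic factor.

Both of our algorithms start from the standard linear program

$$\max_{f\ge0}\ \sum_{t,u,v}w_{u,v}f_{t,u,v}\quad\text{s.t.}\quad \sum_{t,v}f_{t,u,v}\le1\ \ \forall u,\qquad \sum_u f_{t,u,v}\le\Pr[v_t=v]\ \ \forall t,v.\tag{1}$$

Its value $\mathcal W$ is at least $\mathbb E[\mathrm{OPT}]$. An arrival of type $v$ draws a *target* $u$ with probability $f_{t,u,v}/\Pr[v_t=v]$, and becomes a *request* of weight $W_t=w_{u,v}$. An arrival without a target is discarded and has $W_t=0$. Thus $\mathbb E\sum_tW_t=\mathcal W$, and each node is targeted at most once in expectation. For i.i.d. arrivals we average $f$ over $t$, so each node is targeted with probability at most $1/T$ in each round.

The partitions in Assumption 1 may be unrelated to one another, but they can be made nested.

**Lemma 2.** *Under Assumption 1, there are nested partitions of $U$ at levels $k=0,\dots,K$, with singletons at level $0$, such that every level-$k$ cluster $C$ satisfies $2^k\le|C|<2^{k+2}$ and*
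$$w_{u',v}\ge(1-128\delta_k)w_{u,v}\qquad\text{for all }u,u'\in C,\ v\in V.$$
*After adding zero-weight nodes, the same holds up to any prescribed level.*

We write $C_k(u)$ for the level-$k$ cluster containing $u$.

### 3.2 I.i.d. arrivals

Algorithm 1 serves each request near its target while using no free node too quickly.

> **Algorithm 1: Multiscale stochastic matching**
>
> **Offline phase.** Solve (1) and construct the partitions of Lemma 2.
>
> **Online phase.** With $m$ rounds left, including the current one:
>
> 1. Let $F_A$ be the number of free nodes in $A$. For each cluster $C$, set $\pi_C=\min\{1,\min_A TF_A/(m|A|)\}$, where $A$ ranges over $C$ and its ancestors.
> 2. Give each free node capacity $T/m$. For $k=0,\dots,K$, let every $u\in U$ place mass $\pi_{C_k(u)}-\pi_{C_{k-1}(u)}$ on the free nodes of $C_k(u)$, within the capacities. Here $\pi_{C_{-1}(u)}=0$.
> 3. Match a request with target $u$ to each free node with probability equal to the mass that $u$ placed there. Discard it with the remaining probability.

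Step 2 is feasible because, once its level is processed, a cluster $C$ holds mass $|C|\pi_C\le F_CT/m$.

**Theorem 3.** *For every profile, $\mathsf{Loss}_{\rm iid}(\delta)\asymp S$. Algorithm 1 attains the upper bound.*

A *single-clustering algorithm* fixes a partition of $U$ and routes arrivals to clusters independently, with fixed type-dependent probabilities. It sends at most $|G|$ arrivals in expectation to each cluster $G$. An arrival takes a uniformly random free node of its cluster and is discarded if there is none. This is the algorithm in the main experiments of Zilberstein et al. The definition does not cover their resampling and greedy variants.

**Proposition 4.** *For every profile, there is an i.i.d. instance satisfying Assumption 1 on which every single-clustering algorithm has loss $\Omega(P)$.*

### 3.3 Time-varying arrivals

Algorithm 1 serves the last arrivals poorly. When those arrivals may be the most valuable, an algorithm must hold spare nodes and keep them spread out.

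**Theorem 5.** *For every profile, $\mathsf{Loss}_{\rm ind}(\delta)\asymp Q$. The lower bound holds even for i.i.d. arrivals whose weights in round $t$ are multiplied by a known number $\omega_t\ge0$.*

The intuition for the squares is as follows. If each round may lose only $\varepsilon$, then only an $\varepsilon/\delta(b)$ fraction of arrivals can be moved between the halves of a size-$b$ cluster. This leaves an imbalance of about $\delta(b)/\varepsilon$ free nodes. Along a random path down the hierarchy, the final density of free nodes is a nonnegative martingale with mean at most $\varepsilon$. Its increments are about $\delta(b)/(\varepsilon b)$, so their squares can sum to only $O(\varepsilon^2)$.

The harder direction is that no arrival schedule creates a larger obstruction. We prove this by duality, through an inequality for martingale prices (Lemma 7).

## 4 Conclusions

If only one cluster size $b$ is known to have error $\delta$, then $P$, $S$ and $Q$ are all of order $b^{-1/2}+\delta$, and the guarantee of Zilberstein et al. is optimal up to its logarithm. If smaller clusters are more accurate, it can be improved polynomially. Theorems 3 and 5 give the exact order of that improvement.

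Our time-varying algorithm solves a linear program over all arrival histories, and we leave open whether loss $O(Q)$ is attainable in polynomial time. Our results are worst-case statements, and we have not evaluated them on transplant data.

## A Omitted proofs

### A.1 Proof of Lemma 2

Let $\lambda(u,u')$ be the largest $\lambda\in[0,1]$ such that $w_{u',v}\ge\lambda w_{u,v}$ and $w_{u,v}\ge\lambda w_{u',v}$ for all $v$. Then $1-\lambda$ is a pseudometric, since $\lambda\lambda'\ge\lambda+\lambda'-1$. By Assumption 1, every closed ball of radius $2\delta_k$ contains at least $2^k$ nodes. Adding $2^{K'}$ zero-weight nodes extends this to all $k\le K'$, for any $K'>K$.

We construct nested partitions $\mathcal R_i$ in which each cell has diameter at most $8^{i+1}$ and contains a ball of radius $8^i$. For sufficiently negative $i$, take the classes of nodes at distance zero. Given $\mathcal R_{i-1}$, put $r=8^i$ and choose a maximal set of centers at pairwise distances greater than $3r$. Attach each cell of $\mathcal R_{i-1}$ to a nearest center, and merge cells with the same center.

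Every node is within $4r$ of its center, so the new cells have diameter at most $8r$. An old cell meeting the radius-$r$ ball around a center lies within $2r$ of that center. It is therefore more than $r$ from every other center, and the new cell contains that ball.

For level $k$, take $\mathcal R_i$ with $i$ least such that $8^i\ge2\delta_k$, or the zero-distance classes if $\delta_k=0$. Its cells have at least $2^k$ nodes and diameter at most $128\delta_k$.

Finally, start from singletons. Within each cell chosen for level $k$, greedily merge level-$(k-1)$ clusters into groups of size at least $2^k$, and add any remainder to the last group. Each group has fewer than $2^k+2^{k+1}+2^k=2^{k+2}$ nodes. ∎

### A.2 Proof of Theorem 3

**Upper bound.** With $m$ rounds left, each free node is used with conditional probability at most $1/m$. So $F_C$ decreases by one with probability at most $F_C/m$.

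Suppose $|C|\le T$. Mark $|C|$ of the $T$ rounds uniformly at random, and let $H$ count the marks remaining. This count decreases by one with probability $H/m$. Coupling the two counts whenever they are equal gives $F_C\ge H$. The variable $H$ is hypergeometric, with mean $m|C|/T$ and variance at most its mean. Hence
$$\mathbb E\Big(1-\frac{TF_C}{m|C|}\Big)^+\le\sqrt{\frac{T}{m|C|}}.$$
If $|C|>T$, the left side is zero, because $F_C\ge|C|-(T-m)\ge m|C|/T$.

The state is independent of the current arrival. Summing over ancestors, a request of any type with target $u$ satisfies
$$\Pr[\text{not served in }C_k(u)]\le\mathbb E[1-\pi_{C_k(u)}]\lesssim2^{-k/2}\sqrt{T/m}.\tag{2}$$
By Lemma 2, the expected fraction of its weight that is lost is $\lesssim\sqrt{T/m}\sum_{k\le K}\delta_{k+1}2^{-k/2}\lesssim S\sqrt{T/m}$. All rounds have the same expected request weight, and $T^{-1}\sum_{m\le T}\sqrt{T/m}\le2$. The loss is therefore $O(S)$.

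**Lower bound.** Let $n$ be a large multiple of $2^{K+1}$, and let $T=n$. The $n$ offline nodes are the leaves of disjoint complete binary trees of height $K$, whose subtrees are the clusters. The types are the clusters and the set $U$. Put $\eta_k=\delta_{k+1}-\delta_k$, so that $\sum_{k\le K}\eta_k=1$, and let
$$w_{u,v}=1+\sum_{k=0}^K\eta_k\mathbf 1[v\subseteq C_k(u)].$$
Within a level-$k$ cluster, the weights of a type are at least $1$ and differ by at most $\delta_k$. So Assumption 1 holds.

A leaf arrives $1/2$ times in expectation. A cluster of size $b\ge2$ arrives $(\sqrt2-1)\sqrt b/2$ times in expectation. The type $U$ takes the remaining probability. Let $N_C$ count the arrivals whose type is contained in $C$. By induction, $\mathbb EN_C=b-\sqrt b/2$ when $|C|=b$.

Let $Y_C$ be the number of these $N_C$ arrivals that an online algorithm matches inside $C$, and put $R_C=\min\{N_C,|C|\}-Y_C\ge0$. In hindsight, matching greedily from the leaves upward attains $\min\{N_C,|C|\}$ in every cluster and matches all arrivals. If the algorithm discards $R$ arrivals, then
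$$\mathrm{OPT}-\mathsf{ALG}=R+\sum_k\eta_k\sum_{C\text{ at level }k}R_C.\tag{3}$$

Fix $C$ of size $b=2^k$. Write $N_C=N'+N''$ for the counts in the two halves of the horizon, each with mean $\nu=(b-\sqrt b/2)/2$. Let $X_C$ count first-half arrivals matched into $C$ whose type is not contained in $C$. Since $Y_C\le b-X_C$, we have $R_C\ge X_C-(b-N_C)^+$.

Consider the event $N''\ge\nu+\frac32\sqrt b$, which is independent of the first half. As $n\to\infty$, its probability $p_k$ tends to a Poisson tail probability. These limits are positive and, by the central limit theorem, bounded away from zero in $b$. So for large $n$, all $p_k$ exceed an absolute constant $p>0$. On this event,
$$(b-N_C)^+\le(\nu-N'-\sqrt b)^+\le\frac{(\nu-N')^2}{4\sqrt b}.$$
The last expression has mean at most $\sqrt b/8$. Thus $\mathbb ER_C\ge p_k(\mathbb EX_C-\sqrt b/8)$.

In expectation, $n/(4\sqrt b)$ first-half arrivals have a type contained in no level-$k$ cluster. Each is discarded or counted by some $X_C$. Therefore
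$$\sum_{C\text{ at level }k}\mathbb ER_C\ge\frac{pn}{8\sqrt b}-\mathbb ER.$$
By (3), $\mathbb E[\mathrm{OPT}-\mathsf{ALG}]\ge\frac{pn}8\sum_k\eta_k2^{-k/2}$. The claim follows from $S=(1+\sqrt2)\sum_k\eta_k2^{-k/2}$ and $\mathrm{OPT}\le2n$. ∎

### A.3 Proof of Proposition 4

We use the following *tree instance*, here and in Appendix A.4. Both $U$ and $V$ are the leaves of a complete binary tree of height $L\ge K+2$. There are $T=n=2^L$ uniform arrivals. If the lowest common ancestor of $u$ and $v$ has level $k$, then $w_{u,v}=1-\delta_k$. Assumption 1 holds with subtrees as clusters.

Let the *cost* $c_t$ be one minus the weight obtained in round $t$. Run Algorithm 1 on this hierarchy, with each arrival targeting its own leaf. By (2), the average expected cost is $O(S)$. Hence $n(1-O(S))\le\mathbb E[\mathrm{OPT}]\le n$.

Now take a cluster $G$ of a single-clustering algorithm, with $2^k\le|G|<2^{k+1}$. Given the arrivals and their routing, each arrival matched in $G$ receives a uniformly distributed node of $G$. At least half of these nodes have weight at most $1-\delta_k$ for it. Its expected weight is thus at most $1-\delta_k/2$.

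Berend and Kontorovich (2013) show that $Z\sim\mathrm{Bin}(n,q)$ satisfies $\mathbb E|Z-nq|\ge\sqrt{nq}/2$ when $1/n\le q\le1/2$. If $k\le K$, then $|G|\le n/2$, so $G$ makes at most $|G|-\sqrt{|G|}/4$ matches in expectation. If $k>K$, then $\delta_k=1\ge P$. In both cases $G$ earns at most $|G|(1-P/8)$.

The loss is therefore at least $P/8-O(S)$. This proves the claim when $S$ is below a small constant multiple of $P$. Otherwise, the instance of Appendix A.2 proves it. ∎

### A.4 Proof of the lower bound in Theorem 5

In the tree instance, let $\varepsilon_0=\min_{\mathsf{ALG}}\max_t\mathbb Ec_t$. By the minimax theorem, there is a probability vector $\omega$ such that every online algorithm has $\sum_t\omega_t\mathbb Ec_t\ge\varepsilon_0$. Multiply the weights in round $t$ by $\omega_t$. This preserves Assumption 1.

In hindsight, we can feed the rounds to Algorithm 1 in uniformly random order. Every round then has expected cost $O(S)$, so $1-O(S)\le\mathbb E[\mathrm{OPT}]\le1$. Thus $\mathsf{Loss}_{\rm ind}\ge\varepsilon_0-O(S)$. Together with Theorem 3, this gives
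$$\mathsf{Loss}_{\rm ind}\gtrsim\varepsilon:=\max\{\varepsilon_0,S\}.$$
It remains to prove $Q\lesssim\varepsilon$. Take $L$ with $2^{-L}\le S^2$, and fix an algorithm with $\mathbb Ec_t\le\varepsilon$ for all $t$. Let $u$ be an independent uniform leaf. Let $\phi_k$ be the fraction of $C_k(u)$ that is free at the end.

**Each level is imbalanced.** Put $z_k=\lfloor\delta_k/(64\varepsilon)\rfloor$ and $\mathcal I=\{k\le L:z_k\ge40\}$. Fix $k\in\mathcal I$. Since $\varepsilon\ge S\ge\delta_k2^{-k/2}$, we have $z_k^2\le2^k$. Consider the window of the last $z_k^22^{L-k}$ rounds.

Write the final difference between the free counts of the two children of $C_k(u)$ as $I-N+D$. Here $I$ is the difference at the start of the window, $N$ is the difference between their arrival counts in the window, and $D$ is the remainder.

Given $u$, the variable $N$ is independent of $I$. It is a sum of i.i.d. symmetric $\{0,\pm1\}$ variables with total variance $z_k^2$. By the Berry–Esseen theorem,
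$$\Pr[|I-N|\le z_k/4]\le\frac1{2\sqrt{2\pi}}+\frac2{z_k}\le\frac14.$$

Only arrivals not served in their own level-$(k-1)$ cluster contribute to $D$. Each costs at least $\delta_k$ and contributes at most two in total to the remainders of the $2^{L-k}$ clusters at level $k$. So $\mathbb E|D|\le2z_k^2\varepsilon/\delta_k\le z_k/32$, and $\Pr[|D|\ge z_k/8]\le1/4$. Consequently,
$$\Pr\big[|\phi_{k-1}-\phi_k|\ge2^{-k}z_k/8\big]\ge1/2.\tag{4}$$

**The squared imbalances have a small sum.** The sequence $\phi_L,\dots,\phi_0$ is a nonnegative martingale with $\phi_{k-1}\le2\phi_k$. Its mean is the expected fraction of discarded arrivals, which is at most $\varepsilon$. So the event $\mathcal G=\{\max_k\phi_k\le4\varepsilon\}$ has probability at least $3/4$.

Stop the martingale when it first exceeds $4\varepsilon$, and multiply it by $\mathbf 1[\phi_L\le4\varepsilon]$. The result is a martingale in $[0,8\varepsilon]$. Orthogonality of its increments and (4) give
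$$64\varepsilon^2\ge\sum_k\mathbb E[(\phi_{k-1}-\phi_k)^2\mathbf 1_{\mathcal G}]\ge\frac1{256}\sum_{k\in\mathcal I}4^{-k}z_k^2.$$
Hence $\sum_{k\in\mathcal I}4^{-k}\delta_k^2\lesssim\varepsilon^4$.

Let $j\ge0$ be least with $2^{-j}\le\varepsilon$. Since $2^{-K/2}\le\varepsilon\le3$, we have $j\le K$ and $2^j\lesssim1/\varepsilon$. Levels $k\le L$ outside $\mathcal I$ have $\delta_k\lesssim\varepsilon$, and $\sum_{k>L}4^{-k}\le\varepsilon^4$. Therefore $\sum_{k\ge j}4^{-k}\delta_k^2\lesssim\varepsilon^4$, and $Q\le2^{-j}+2^jO(\varepsilon^2)=O(\varepsilon)$. ∎

### A.5 Proof of the upper bound in Theorem 5

**Blocks and tolls.** We may assume that $Q$ is below a small absolute constant. Choose $j$ so that $\varepsilon:=2^{-j}\in[Q,2Q)$. This $j$ is at most the minimizer defining $Q$. Since $\delta$ is nondecreasing, $\sum_{i\ge0}4^{-i}\delta_{j+i}^2\le\varepsilon^2$.

Apply Lemma 2 up to level $2j$, and renumber levels $j,\dots,2j$ as $0,\dots,j$. Call the new level-$0$ clusters *blocks*. From now on $u$ and $v$ denote blocks, and $u_t$ is the block containing the target in round $t$. Block $u$ has $n_u\ge1/\varepsilon$ nodes and receives $\Lambda_u\le n_u$ requests in expectation. A level-$k$ cluster contains between $2^{k-2}$ and $2^{k+2}$ blocks.

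Set $\tau_0=\tau_j=1$ and $\tau_k=2^{-k-1}\delta_{j+k+1}/\varepsilon$ for $0<k<j$. Then $\tau_k\le1$ and $\sum_k\tau_k^2\le3$. Define
$$\sigma_k=\max_l\tau_l2^{-|k-l|/100},\qquad r_k=2^k\sigma_k.$$
These satisfy
$$\sigma_0=\sigma_j=1,\qquad\sigma_k\le1,\qquad\sigma_l\le2^{|k-l|/100}\sigma_k,\qquad\sum_k\sigma_k^2\lesssim1.\tag{5}$$
In particular, $2^{-k}\le\sigma_k^{100}$ and $2^{0.99}\le r_{k+1}/r_k\le2^{1.01}$.

Let $a$ be a block or the discard option $\bot$. Put $\operatorname{toll}(u,u)=0$. Otherwise put $\operatorname{toll}(u,a)=r_k$, where $k\le j$ is largest with $a\notin C_k(u)$. Tolls satisfy the triangle inequality. By Lemma 2 and $\varepsilon r_j=1$, assigning request $t$ to $a_t$ loses weight $O(\varepsilon W_t(1+\operatorname{toll}(u_t,a_t)))$. So it suffices to respect the block capacities and achieve
$$\mathbb E\sum_tW_t\operatorname{toll}(u_t,a_t)\lesssim\mathcal W.\tag{6}$$
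Sums over $t$ omit rounds without a request.

**Rounding.** A *fractional policy* splits request $t$ according to a distribution $q_t$ on the blocks and $\bot$, determined by the requests so far.

**Lemma 6.** *A fractional policy can be rounded online so that each block's load always exceeds its fractional load by at most $4$, and each request's expected toll grows by at most a constant factor.*

*Proof.* Fix the request sequence. Identify clusters that are equal as sets, so every cluster other than a block has at least two children. Give each cluster $C$ a counter initialized uniformly in $[0,1)$. When $u_t\in C$, add $q_t(C)$ to the counter. Call $C$ *open* if the counter's integer part increases, which happens with probability $q_t(C)$. The *excess* of a cluster is its rounded load minus its fractional load.

Discard the request if its top cluster is closed. Otherwise descend toward $u_t$ while the next cluster is open. If the next cluster is closed, *divert* the request: from the current cluster, repeatedly descend to a child whose excess before this round is smallest. The expected toll is at most
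$$\sum_kr_k\big(1-q_t(C_k(u_t))\big)\lesssim\sum_aq_t(a)\operatorname{toll}(u_t,a).$$

Over any interval in which a cluster receives no diverted request, its excess grows by at most one. So top clusters have excess at most one. Suppose a cluster always has excess at most $4$. A child receiving a diverted request has excess at most $2$ before that round and at most $3$ after it. Its excess then stays at most $4$ until it next receives a diverted request. Induction completes the proof. ∎

**Duality.** It remains to achieve (6) fractionally, with loads at most $n_u-4$ for every request sequence. This is a finite linear program, and discarding everything is feasible.

Its Lagrange multipliers are nonnegative random variables $y_u$, which we call *prices*. Let $\mathcal F_t$ be the history through round $t$, and put $y_u(t)=\mathbb E[y_u\mid\mathcal F_t]$, $e_u=y_u(0)$ and $y_\bot=0$. Define
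$$\psi_t=\min_a\{W_t\operatorname{toll}(u_t,a)+y_a(t)\}.$$
Since $\mathbb E[y_uq_t(u)]=\mathbb E[y_u(t)q_t(u)]$, the optimum of the linear program is
$$\max_{y\ge0}\Big\{\mathbb E\sum_t\psi_t-\sum_u(n_u-4)e_u\Big\}.\tag{7}$$

For a cluster $A$, let $\mu_A=\min_{u\in A}e_u$ and $o_A=\sum_{u\in A}(e_u-\mu_A)$. Put
$$\mathcal B=\sum_ue_u+\sum_{k=0}^j\ \sum_{A\text{ at level }k}\sigma_k^{-5}o_A.$$

**Lemma 7 (Price inequality).** *Suppose that $\mathcal F_0$ is trivial and that request $t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The expected demands $\Lambda_u$ may be arbitrary. For all nonnegative martingales $y_u(t)$,*
$$\mathbb E\sum_t\psi_t\le\sum_u\Lambda_ue_u+\kappa\Big(\mathbb E\sum_tW_t+\mathcal B\Big),$$
*where $\kappa$ is an absolute constant.*

We prove the lemma in Appendix A.6. To apply it, fix $y$, set $\kappa'=\kappa+4$, and modify each request independently. With probability $\kappa'\varepsilon$, discard it. For each $k$, with probability $\gamma_k=\kappa'\varepsilon\sigma_k^{-5}$, move it to a block minimizing $e$ in $C_k(u_t)$. By (5), $\sigma_k^{-5}\le2^{(j-k)/20}$. So these probabilities sum to $O(\varepsilon^{0.95})\le1$, and the expected toll of the modification is at most $\kappa'+\sum_k\gamma_k2^k=O(1)$.

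The modified demands $\Lambda'$ satisfy
$$\sum_u\Lambda'_ue_u=\sum_u\Lambda_u\Big[(1-\kappa'\varepsilon)e_u-\sum_k\gamma_k(e_u-\mu_{C_k(u)})\Big]\le\sum_un_ue_u-\kappa'\mathcal B.$$
Here we used that the bracket is nonnegative, that $\Lambda_u\le n_u$, and that $\varepsilon n_u\ge1$.

The prices remain martingales when the independent coins are added to the filtration. Lemma 7 for the modified requests and the triangle inequality give
$$\mathbb E\sum_t\psi_t\le\sum_un_ue_u-4\mathcal B+O(\mathcal W).$$
Thus (7) is $O(\mathcal W)$, and Lemma 6 gives (6). ∎

### A.6 Proof of Lemma 7

We must bound how much an arrival can raise its own price. Write $\Delta Z=Z(t)-Z(t-1)$. We begin with two elementary estimates.

**Lemma 8.** *Suppose $Z$ takes values in $[0,c]$, $Y$ is a supermartingale, and $Z-Y$ is a submartingale. Then, for every $t'$,*
$$\sum_{t\le t'}\mathbb E(\Delta Z)^2\le c\,\mathbb EZ(t')+2c\,\mathbb E[Y(0)-Y(t')].$$

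*Proof.* We have $\Delta(Z^2)=(\Delta Z)^2+2Z(t-1)\Delta Z$ and $\mathbb E[Z(t-1)\Delta Z]\ge\mathbb E[Z(t-1)\Delta Y]\ge c\,\mathbb E\Delta Y$. Sum over $t$. ∎

**Lemma 9.** *For a nonnegative supermartingale $Y$ and $H>0$, there are random variables $J_{Y,H}(t)\ge0$ with $\mathbb E\sum_tJ_{Y,H}(t)\le\min\{H,Y(0)\}$ such that, whenever $Y(t-1)\le H$ and $N\ge1/2$,*
$$\Delta Y\le H/N+16NJ_{Y,H}(t).$$

*Proof.* Let $f(y)=Hy/(H+y)$ and $z=H+Y(t-1)$. Define
$$J_{Y,H}(t)=f'(Y(t-1))\Delta Y-\Delta f(Y)=\frac{H^2(\Delta Y)^2}{z^2(z+\Delta Y)}.$$
Telescoping bounds the expected sum by $f(Y(0))\le\min\{H,Y(0)\}$. If $z\le2H$ and $\Delta Y\ge H/N$, then $z+\Delta Y\le4N\Delta Y$, so $J_{Y,H}(t)\ge\Delta Y/(16N)$. ∎

**Setup.** Ignore zero-weight requests, and round the other weights up to powers of two. By continuity, assume that all $e_u>0$. Let $m_A(t)=\min_{u\in A}y_u(t)$, a supermartingale starting at $\mu_A$. Add a level $j+1$ with $m=0$.

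Call a level-$k$ cluster $A$ *flat* if $o_A\le\sigma_k^52^k\mu_A$. Give it the budget $\mathcal B_A=\sigma_k^22^k\mu_A$ if it is flat, and $\mathcal B_A=2^k\mu_A$ otherwise. By (5), $\sum_A\mathcal B_A\lesssim\mathcal B$.

An *atom* $(t,u,W)$ is the event that request $t$ has block $u$ and weight $W$. Fix an atom, and let the subscript $k$ refer to $C_k(u)$. Define
$$\rho_k=2^k\min\{1,W/\mu_k\},\qquad g_k=\min\{m_k-m_{k+1},Wr_k\},\qquad h_k=m_k-m_{k+1}-g_k.$$
Along the path, $\rho_{k+1}\ge2\rho_k$. For a fixed cluster, as $W$ varies, the values of $\rho_k$ below $2^k$ form a geometric progression.

Let $M\ge1$ be a large absolute constant, chosen at the end. Set
$$s_k=\sum_{l<k}\mathbb Eh_l(t-1),\qquad\theta_k=W\min\{r_k,\rho_k^2\sigma_k^{-2}\}.$$
Let $k^*$ be the largest $k\le j$ with $s_k\ge M\theta_k$, or $0$ if there is none. Put $s=s_{k^*}$. Then
$$\theta_{k^*}\le W+s/M,\qquad s_k\le s\ \text{ for }k\le k^*,\qquad s_k<M\theta_k\ \text{ for }k^*<k\le j.\tag{8}$$

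Call level $k$ *calm* if $\rho_k\ge1$ and $m_k(t-1)\le\rho_k^3\mu_k$. By Markov's inequality, it fails to be calm with probability at most $\min\{1,\rho_k^{-3}\}$. Let $\ell$ be the first calm level at or above $k^*$, or $j+1$ if there is none. Note that $\ell$ is $\mathcal F_{t-1}$-measurable.

On the atom, $\psi_t\le m_\ell(t)+\sum_{k<\ell}g_k(t)$. Indeed, if $h_k(t)=0$ for all $k<\ell$, the right side is $y_u(t)$. Otherwise it is at least $Wr_k+m_{k+1}(t)$, for the largest $k<\ell$ with $h_k(t)>0$. Since $y_u=m_\ell+\sum_{k<\ell}(g_k+h_k)$, we obtain
$$\psi_t\le y_u(t-1)-\sum_{k<k^*}h_k(t-1)+\sum_{k<\ell}\Delta g_k+\Delta m_\ell.\tag{9}$$
The first two terms have expectation $e_u-s$, also conditionally on the atom.

We bound the last two terms pathwise by nonnegative *charges*. A *request charge* is $\mathcal F_{t-1}$-measurable, hence independent of the atom, and we record its expectation. All other charges go to clusters or blocks. For these we drop the indicator of the atom and record the expected sum over rounds. At most one atom occurs per round, so a charge shared by several atoms is counted only once.

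We will show that each atom has request charges $O(MW+s/M)$, and that all other charges total $O(M\mathcal B)$. Hidden constants do not depend on $M$.

**The terms $\Delta g_k$.** Levels with $Wr_k\le s/M$ use $\Delta g_k\le Wr_k$, for a total request charge of $O(s/M)$. For any other level, put $\alpha_k=W\max\{\rho_k^{1/2},\rho_k^2\}$. If $\alpha_k\ge Wr_k$, again use $\Delta g_k\le Wr_k$. Otherwise use
$$\Delta g_k\le\alpha_k+(\Delta g_k)^2/\alpha_k.\tag{10}$$

In both cases the request charge is $\Pr[\ell>k]\min\{\alpha_k,Wr_k\}$. For $k\ge k^*$ this is at most $W\min\{\rho_k^{1/2},\rho_k^{-1}\}$, which sums to $O(W)$. For $k<k^*$, the sum is $O(W+W\min\{r_{k^*},\rho_{k^*}^2\})$, which is $O(W+s/M)$ by (8).

Charge the second term of (10) to the cluster. Fix the cluster and $W$, and take the latest atom using (10), in round $t^*$. For this atom, (8) and $s<MWr_k$ give
$$\mu_{k+1}-\mathbb Em_{k+1}(t^*-1)\le\mathbb E[(y_u-m_{k+1})(t^*-1)]\le s_{k+1}+O(Wr_k)\lesssim MWr_k$$
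when $k<j$. For $k=j$ the left side is zero. Apply Lemma 8 up to round $t^*-1$, with $Y=m_{k+1}$ and
$$Z=Wr_k-g_k=Wr_k+m_{k+1}-\min\{m_k,m_{k+1}+Wr_k\}.$$
Bounding the last increment by $Wr_k$, we get $\sum_{t\le t^*}\mathbb E(\Delta g_k)^2\lesssim M(Wr_k)^2$.

The condition $\alpha_k<Wr_k$ forces $\rho_k<2^k$, so $W=\mu_k\rho_k2^{-k}$. The cluster is therefore charged $O(M\sigma_k^22^k\mu_k\min\{\rho_k^{1/2},\rho_k^{-1}\})$. Summed over $W$, this is $O(M)$ times its budget.

**The term $\Delta m_\ell$.** This vanishes when $\ell=j+1$. Consider the event $\ell=k\le j$, and write $A,\mu,\rho,\sigma$ for $C_k(u),\mu_k,\rho_k,\sigma_k$. Here $\rho\ge1$ and $\mu2^{-k}\le W/\rho$.

In the first two cases, apply Lemma 9 to $m_A$, with $H$ the least of $\mu,2\mu,4\mu,\dots$ that is at least $m_A(t-1)$. We have $\mathbb EH\le3\mu$, and calmness leaves $O(\log2\rho)$ possible values of $H$. So the request charge is at most $3\mu/N$. The cluster is charged $O(N\mu\log2\rho)$, shared by all atoms with the same $A$, $\rho$ and $N$.

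*Case 1: $A$ is not flat, or $\rho\ge\sigma^{-3}$.* Take $N=2^k\rho^{-5/6}\ge1$. The request charge is at most $3W\rho^{-1/6}$. The cluster charge is $O(\mathcal B_A\rho^{-1/6}\log2\rho)$, using $\rho^{-2/3}\le\sigma^2$ when $A$ is flat.

*Case 2: $A$ is flat, $\rho<\sigma^{-3}$, and $k=k^*$.* Take $N=2^k\sigma^2\rho^{-5/6}\ge1$. The request charge is at most $3W\sigma^{-2}\le3\theta_{k^*}$. The cluster charge is $O(\mathcal B_A\rho^{-5/6}\log2\rho)$.

*Case 3: $A$ is flat, $\rho<\sigma^{-3}$, and $k>k^*$.* Here the budget of $A$ is too small, so we transfer most of the increment to individual blocks.

Since $\rho<2^k$, we have $W=\mu\rho2^{-k}$. Flatness gives $\mu_{k-1}\le9\mu$, so $\rho_{k-1}\ge\rho/18$. The event $\ell=k$ requires that level $k-1$ is not calm. Thus
$$\Pr[\ell=k]\lesssim\rho^{-3},\qquad\theta_k\le\mu\rho^3\sigma^{-2}2^{-k}\le\mu\sigma^{89}.\tag{11}$$

Among the atoms in Case 3 for this pair $(A,W)$, fix one with the latest round $t^*$. Let $B_0,\dots,B_k=A$ be its block and that block's ancestors. Put
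$$D_l=W\sum_{i<l}r_i,\qquad\Phi=\min_{l\le k}(m_{B_l}+D_l).$$
Then $\Phi$ is a supermartingale, and $m_A\le\Phi\le m_A+D_k$. For the fixed atom, $y_{B_0}-\Phi\le\sum_{l<k}h_l$. So (8) implies
$$\mathbb E\Phi(t')\ge\mathbb E\Phi(t^*-1)\ge\mu-M\theta_k\qquad\text{for all }t'<t^*.\tag{12}$$

Let $\beta_l=2^{l-k}$. Let $l_1$ be largest with $\beta_{l_1}\le\rho^{-2/3}$, and $l_0$ largest with $\beta_{l_0}\le\sigma^2$. Then $0\le l_0\le l_1\le k$. For $l\in[l_0,l_1]$ and a block $v\in B_l$, the process
$$\Gamma_{l,v}=y_v+D_l-\Phi$$
is a nonnegative submartingale. Using flatness, (5), (11), (12) and $\beta_l>\sigma^2/2$, we find for $t'<t^*$ that
$$\operatorname*{avg}_{v\in B_l}\mathbb E\Gamma_{l,v}(t')\le\frac{4\sigma^5\mu}{\beta_l}+D_l+M\theta_k\lesssim M\mu\rho\sigma\beta_l^{0.99}.\tag{13}$$

Set $c_l=\mu\rho^3\sigma\beta_l^{-1/2}\le2\mu\rho^3$ and $G_l=\{v\in B_l:\Gamma_{l,v}(t-1)\le c_l\}$. Call $l$ *good* if $G_l$ contains at least half the blocks of $B_l$. For $l_0-1\le l\le l_1$,
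$$p_l:=\Pr[\ell=k\text{ and no level in }(l,l_1]\text{ is good}]\lesssim M\rho^{-2}\beta_l^{1.49}.\tag{14}$$
For $l=l_1$ this follows from (11). For smaller $l$, apply Markov's inequality to (13) at level $l+1$.

Suppose first that no level is good. Apply Lemma 9 to $m_A$ with $H=\rho^3\mu$ and $N=2^k\sigma^2\rho^{-1/6}\ge1$. The request charge is
$$p_{l_0-1}H/N\lesssim MW\sigma^{0.98}\rho^{1/6}\le MW\rho^{-0.16},$$
and the cluster charge is $O(\mathcal B_A\rho^{-1/6})$.

Otherwise, let $l$ be the highest good level, and put $Z_{l,v}=\min\{\Gamma_{l,v},c_l\}$. For $v\in G_l$ we have $\Delta\Phi=\Delta y_v-\Delta\Gamma_{l,v}\le\Delta y_v+(\Delta Z_{l,v})^-$, where $x^-=\max\{-x,0\}$. Hence
$$\Delta m_A\le\Delta(m_A-\Phi)+\operatorname*{avg}_{v\in G_l}(\Delta Z_{l,v})^-+\operatorname*{avg}_{v\in G_l}\Delta y_v.$$
We bound these three terms in turn.

1. Use $x\le\alpha+x^2/\alpha$ with $\alpha=W\rho^2$. By (11), the request charge is $O(W/\rho)$. By (12), $\mu-\mathbb Em_A(t^*-1)\le M\theta_k+D_k\lesssim MWr_k$. Lemma 8 with $Z=D_k+m_A-\Phi$ and $Y=m_A$ then bounds the expected sum of squared increments through round $t^*$ by $O(M(Wr_k)^2)$, as before. The cluster charge is $O(M\mathcal B_A/\rho)$.

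2. Use $x\le\alpha+x^2/\alpha$ with $\alpha=W\rho^3\beta_l^{1/4}$. By (11), the request charge is $O(W\beta_l^{1/4})$. Apply Lemma 8 to $Z_{l,v}$ with $Y=-(\Gamma_{l,v}-c_l)^+$ up to round $t^*-1$. In round $t^*$, the squared negative increment is at most $c_l\Gamma_{l,v}(t^*-1)$. Together these give
$$\sum_{t\le t^*}\mathbb E\big[((\Delta Z_{l,v})^-)^2\big]\le3c_l\,\mathbb E\Gamma_{l,v}(t^*-1).$$
An average of nonnegative terms over $G_l$ is at most twice their average over $B_l$. By (13), the cluster charge is $O(M\mathcal B_A\beta_l^{0.24})$. Summed over $l\le l_1$, the two charges are $O(W\rho^{-1/6})$ and $O(M\mathcal B_A\rho^{-0.16})$.

3. For $v\in G_l$, calmness gives $y_v(t-1)\le\rho^3\mu+D_k+c_l\le H$, for a power of two $H\asymp\rho^3\mu$. Apply Lemma 9 to $y_v$ with $N=2^l\rho^{-1/6}\ge1/2$. By (14), the request charge is $p_lH/N\lesssim MW\beta_l^{0.49}\rho^{1/6}$. Summed over $l\le l_1$, this is $O(MW\rho^{-0.16})$.

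   Since $G_l$ has at least $2^{l-3}$ blocks, block $v$ is charged $O(\rho^{-1/6}J_{y_v,H}(t))$. As $\mu\le e_v$, we have $\rho^{-1/6}\lesssim\min\{1,(e_v/H)^{1/18}\}$. A block receives at most one such charge per round, across all atoms and clusters. Its expected total is therefore
$$\lesssim\sum_{H\in2^{\mathbb Z}}\min\{1,(e_v/H)^{1/18}\}\min\{H,e_v\}\lesssim e_v.$$

**Summing the charges.** In Cases 1 and 3, the request charge at level $k$ is $O(MW\rho_k^{-0.16})$ with $\rho_k\ge1$. These sum to $O(MW)$ along the path. Case 2 occurs at only one level and adds $O(W+s/M)$, by (8).

In all three cases, the cluster charge is $O(M\mathcal B_A\rho^{-0.16}\log2\rho)$ for each value of $\rho\ge1$. These sum to $O(M\mathcal B_A)$. The block charges sum to $O(\sum_ve_v)$.

Including the terms $\Delta g_k$, each atom has request charges $O(MW+s/M)$, and all other charges total $O(M\mathcal B)$. Choose $M$ so that the $O(s/M)$ term is at most $s$. It is then cancelled by the term of expectation $-s$ in (9). Multiplying (9) by the indicator of the atom, taking expectations and summing over atoms proves Lemma 7. ∎
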